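\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{\vec 1}}

\begin{document}
\title[Penalty Shot Complexity via Gaussian Comparison]{Penalty Shot Complexity in Quantum Spectral Clustering via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum spectral clustering method of Kim, Park and Rhee involves a penalty quantity whose scale shrinks with the dataset size $M$. Their main theorem shows that its Haar average can nevertheless be estimated at that scale from a number of samples independent of $M$.
This work gives a short, self-contained proof. A single convexity argument compares the rescaled quantity with an exponential random variable, and Markov's inequality then bounds both tails. No truncation, Haar moment formula or concentration theorem is used.
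The proof shows that $(4/s^2+2/s)\ln(2/\delta)$ samples suffice for error $s/M$ and failure probability $\delta$, which implies the original theorem in full.
\end{abstract}
\maketitle

\section{Introduction}
Spectral clustering partitions a dataset by means of a nontrivial eigenvector of a graph Laplacian. Kim, Park and Rhee \cite{KPR} search for this eigenvector with a parameterized quantum circuit, and exclude the trivial eigenvector with a penalty term. For $M$ data points and a random weighting state, the quantity $Z$ behind the penalty is typically of size at most $O(1/M)$. Their main theorem \cite[Theorem~1 and Appendix~C]{KPR} bounds the number of samples needed to estimate its mean at this scale.

The proof in \cite{KPR} truncates $Z$ and applies Bernstein's inequality. We start instead from the Gaussian comparison of Hayden, Leung, Shor and Winter \cite[Lemma~II.3]{HLSW}, which treats a squared overlap with a Haar-random state. The obstacle is that $Z$ is a product of two different overlaps, and bounding it by squares changes its mean. We avoid this by applying the comparison to $e^{tx}-1-tx$ rather than to $e^{tx}$. This function is increasing on $[0,\infty)$ for both signs of $t$, and its use leaves the term that carries the mean untouched.

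This gives two things:
\begin{itemize}
\item \textbf{A shorter proof.} One chain of inequalities replaces the tail bound, the moment computations, the truncation and Bernstein's inequality. The mean and variance of $Z$ are never estimated.
\item \textbf{An explicit sample count.} The bound holds for every precision and every confidence level. The asymptotic statement of \cite{KPR} follows by substitution.
\end{itemize}

Section~\ref{sec:methods} fixes the notation. Section~\ref{sec:analysis} states the result and compares the argument with earlier ones, and Section~\ref{sec:conclusions} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{Methods}\label{sec:methods}
\subsection{Preliminaries and notation}
\begin{itemize}
\item \textbf{Degree vector}

For unit feature states $|\bm x_0\rangle,\dots,|\bm x_{M-1}\rangle$, the fidelity kernel defines the degrees $d_i=\sum_j|\langle\bm x_i|\bm x_j\rangle|^2\in[1,M]$. We use only that $\bm d=(d_i)$ is nonzero and satisfies $\|\bm d\|_2\le M^{3/2}$. The all-ones vector is written $\one$.

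\item \textbf{Gaussian vectors}

Let $\bm g\in\mathbb C^M$ have density $\pi^{-M}e^{-\|\bm z\|_2^2}$. Since this density depends only on $\|\bm z\|_2$, the direction $\bm g/\|\bm g\|_2$ is uniform on the unit sphere $S^{2M-1}$ and independent of $\|\bm g\|_2$. For the same reason, $\langle\bm u,\bm g\rangle$ has the law of a single coordinate for every unit vector $\bm u$, so
\begin{align}\label{eq:exp}
\Pr\big(|\langle\bm u,\bm g\rangle|^2>x\big)=\int_{\sqrt x}^\infty 2\rho e^{-\rho^2}\,d\rho=e^{-x}\qquad(x\ge0).
\end{align}
In particular, $\E\|\bm g\|_2^2=M$.
\end{itemize}

\subsection{Penalty quantity and estimator}
The penalty circuit of \cite{KPR} evaluates, at a unit vector $\bm z$, the function
\begin{align}\label{eq:Z}
Z(\bm z):=\frac1{M^2}\,|\langle\bm d,\bm z\rangle|\,|\langle\one,\bm z\rangle|.
\end{align}
We use the same formula on all of $\mathbb C^M$. Throughout, $\bm\alpha\sim\mathrm{Unif}(S^{2M-1})$, the variables $Z_0,\dots,Z_{r-1}$ are independent copies of $Z(\bm\alpha)$, and
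\[
\mu:=\E Z(\bm\alpha),\qquad \bar Z_r:=\frac1r\sum_{i=0}^{r-1}Z_i .
\]
As in the theorem of \cite{KPR}, a sample (or ``shot'') is thus an exact value of $Z$ at an independent Haar-random state. Measurement noise at a fixed state is not part of the statement.

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Shot Complexity}
The result to be proved is the following.

\begin{theorem}[Informal; Kim, Park and Rhee \cite{KPR}]\label{thm:main}
Fix $c>1$. If, as $\delta\to0^+$,
\[
s\in\Omega\left(\sqrt{\frac{\ln(1/\delta)}{\delta}}\,\exp\Big(-\frac12\ln^c(1/\delta)\Big)\right),
\]
then $r=O\big(\delta\exp(\ln^c(1/\delta))\big)$ samples give $\Pr(|\bar Z_r-\mu|\le s/M)\ge1-\delta$, uniformly in $M$ and in the data.
\end{theorem}

Appendix~\ref{app:proof} proves this for every $c>1$ and every implied constant in the hypothesis. It first shows that, for all $s>0$ and $\delta\in(0,1)$, the conclusion holds whenever
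\begin{align}\label{eq:count}
r\ge\Big(\frac4{s^2}+\frac2s\Big)\ln\frac2\delta .
\end{align}

\subsection{Comparison with Earlier Arguments}
Three lines of earlier work are relevant.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Truncation}.
The proof in \cite{KPR} derives a tail bound for $Z$ from concentration on the sphere, and computes moments from the $2$-design identity. It then truncates the samples, bounds the resulting bias, and invokes Bernstein's inequality for bounded variables. Finally, $r$ must be large enough for concentration but small enough that truncation is unlikely to occur. None of these steps is needed here. We know of no other published proof of the theorem.

\item \textbf{Sub-exponential theory}.
A bound of the same order as Equation~\ref{eq:count} can be assembled from four textbook results \cite[Sections~2.7, 2.8 and~3.4]{Vershynin}. Spherical marginals are sub-Gaussian, products of sub-Gaussian variables are sub-exponential, centering preserves this property, and Bernstein's inequality applies to such variables. Alternatively, one can bound all moments and use the moment form of Bernstein's inequality, as is done for state tomography in \cite{GKKT}. We therefore claim no novelty for the rate. Written out, these routes pass through moment bounds of every order and a power-series estimate. The proof below replaces both with one elementary integral.

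\item \textbf{Gaussian comparison}.
The closest argument is \cite[Lemma~II.3]{HLSW}; see also \cite[Lemma~3]{BHLSW}. It covers the case $\bm d\propto\one$, in which $Z$ is a multiple of one squared overlap, and our use of Jensen's inequality is taken from it. For general $\bm d$, following that step with the arithmetic--geometric mean inequality gives $\E e^{tMZ}\le1/(1-t)$ for $0\le t<1$. This controls deviations above $1/M$, but not deviations from $\mu$ in either direction. Subtracting $1+tx$ from $e^{tx}$ before comparing resolves both problems. That subtraction, and the final use of Markov's inequality, are classical devices from the proofs of Bennett's and Bernstein's inequalities \cite[Chapter~2]{BLM}. Our contribution is to combine them with the Gaussian comparison.
\end{enumerate}

\section{Conclusions}\label{sec:conclusions}
The shot complexity theorem of \cite{KPR} follows from two properties of $Z$: it is homogeneous of degree two, and it lies between zero and an average of two squared overlaps. The same proof applies to any other penalty quantity with these properties. Weighting states produced during training need not be Haar-random, and they require a separate analysis.

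\appendix
\section{Proof of Theorem 1}\label{app:proof}
We first bound the moment generating function of one sample.

\begin{lemma}\label{lem:mgf}
For every real $t<1$,
\[
\E\, e^{tM(Z(\bm\alpha)-\mu)}\le\exp\Big(\frac{t^2}{1-t}\Big).
\]
\end{lemma}

\begin{proof}
Let $f(x):=e^{tx}-1-tx$. Since $f''\ge0$ and $f(0)=f'(0)=0$, the function $f$ is convex, nonnegative and nondecreasing on $[0,\infty)$, whatever the sign of $t$.

Realize $\bm\alpha$ as $\bm g/\|\bm g\|_2$. Then $Z(\bm g)=\|\bm g\|_2^2\,Z(\bm\alpha)$, and independence gives $\E[Z(\bm g)\mid\bm\alpha]=MZ(\bm\alpha)$. Put
\[
U:=\frac{|\langle\bm d,\bm g\rangle|^2}{\|\bm d\|_2^2},\qquad V:=\frac{|\langle\one,\bm g\rangle|^2}{M}.
\]
Each has density $e^{-x}$ by Equation~\ref{eq:exp}, and $\|\bm d\|_2\le M^{3/2}$ gives $Z(\bm g)\le\sqrt{UV}\le(U+V)/2$. Hence
\begin{align}\label{eq:chain}
\E f\big(MZ(\bm\alpha)\big)\le\E f\big(Z(\bm g)\big)\le\frac{\E f(U)+\E f(V)}2=\int_0^\infty f(x)e^{-x}\,dx=\frac{t^2}{1-t}.
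\end{align}
The first inequality is Jensen's, conditionally on $\bm\alpha$. The second uses the monotonicity and convexity of $f$. By the definition of $f$ and the inequality $1+y\le e^y$,
\[
\E\, e^{tMZ(\bm\alpha)}\le1+tM\mu+\frac{t^2}{1-t}\le\exp\Big(tM\mu+\frac{t^2}{1-t}\Big).\qedhere
\]
\end{proof}

\begin{theorem*}[Shot complexity, with explicit constants]
For every $M\ge1$, every dataset, every integer $r\ge1$ and every $s>0$,
\begin{align}\label{eq:tail}
\Pr\Big(|\bar Z_r-\mu|\ge\frac sM\Big)\le2\exp\Big(-\frac{rs^2}{4+2s}\Big).
\end{align}
In particular, let $c>1$, $a>0$ and $0<\delta\le\exp(-2^{1/(c-1)})$, and suppose that
\[
s\ge a\sqrt{\frac{\ln(1/\delta)}{\delta}}\,\exp\Big(-\frac12\ln^c(1/\delta)\Big).
\]
Then $\Pr(|\bar Z_r-\mu|\le s/M)\ge1-\delta$ for every integer
\[
r\ge\Big(\frac8{a^2}+\frac4a\Big)\,\delta\exp\big(\ln^c(1/\delta)\big).
\]
\end{theorem*}

\begin{proof}
Take $t:=s/(2+s)\in(0,1)$, so that $t^2/(1+t)\le t^2/(1-t)=ts/2$. For either sign, Markov's inequality, independence and Lemma~\ref{lem:mgf} at $\pm t$ give
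\[
\Pr\big(\pm M(\bar Z_r-\mu)\ge s\big)\le e^{-rts}\Big(\E\, e^{\pm tM(Z(\bm\alpha)-\mu)}\Big)^r\le e^{-rts/2}.
\]
Adding the two bounds proves Equation~\ref{eq:tail}. Its right-hand side is at most $\delta$ whenever Equation~\ref{eq:count} holds.

For the second claim, write $L:=\ln(1/\delta)$ and $R:=\delta\exp(L^c)$, so that the hypothesis on $s$ reads $s\ge a\sqrt{L/R}$. The condition on $\delta$ gives $L\ge1$ and $L^c\ge2L$. Hence $\ln(2/\delta)\le2L$ and $R\ge e^L\ge L$, and
\[
\Big(\frac4{s^2}+\frac2s\Big)\ln\frac2\delta\le\frac{8R}{a^2}+\frac{4\sqrt{LR}}a\le\Big(\frac8{a^2}+\frac4a\Big)R .
\]
Every $r$ in the stated range therefore satisfies Equation~\ref{eq:count}. Since $R\ge1$, the least such integer is $O(R)$, with a constant depending only on $a$. This is Theorem~\ref{thm:main}.
\end{proof}

\end{document}
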